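\documentclass[11pt]{article}
\usepackage{geometry,amssymb,amsthm,amsmath,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bO}{\overline{\mathcal{O}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}

\title{Early Stopping beyond Semilinear PDEs:\\ Fully Non-linear Equations Have the Minimax Rates of the Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tienstra and Hastermann tune a Gaussian prior for a semilinear inverse problem by early stopping, after replacing the parameter $f$ by the linear parameter $v=\mathbb{L}u_f$. Their rates are governed by the smoothness of $v$. We ask what can be achieved when the non-linearity acts on the highest derivatives, as in Bellman and Isaacs equations, so that a smooth $f$ no longer gives a smooth solution $u_f$. We show that nothing is lost. For uniformly elliptic equations with Lipschitz non-linearity on a cube, the minimax $L^2$ rates for a $\beta$-smooth $f$ and for $u_f$ are $n^{-\beta/(2\beta+4+d)}$ and $n^{-(\beta+2)/(2\beta+4+d)}$, as for the Poisson equation. This holds for each such equation and around each parameter, without convexity or differentiability of the operator. A Gaussian prior whose resolution is selected by a discrepancy principle attains both rates adaptively, with no logarithmic loss. In contrast, the linearised posterior can be limited to the rate $n^{-3/16}$ for an analytic $f$, however its variances are tuned. We also determine the sup-norm rates and the metric entropy of the solution set, and we extend the results to parabolic equations.
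\end{abstract}

\section{Introduction}\label{sec:intro}

Many inverse problems for partial differential equations (PDEs) become linear after a change of parameter. If the state $u_f$ solves $\mathbb{L}u_f=c(u_f,f)$ with $\mathbb{L}$ linear, one can place a Gaussian prior on $v=\mathbb{L}u_f$ and push the posterior forward through a solution map $e\colon v\mapsto f$ \cite{koers}. Tienstra and Hastermann \cite{TH} select the scale of this prior by early stopping. They allow $c$ to depend on all derivatives of $u_f$ \emph{except those of highest order}, and they close by asking about problems that are not tied to a linear operator. In this paper we study the excluded case for second order equations,
\begin{equation}\label{eq:pde}
F\big(x,u_f,\nabla u_f,D^2u_f;f(x)\big)=0\ \text{ on }\cO=(0,1)^d,\qquad u_f=g\ \text{ on }\partial\cO,
\end{equation}
where $F$ is known and uniformly elliptic, and $g$ is known and continuous.

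\begin{example}[Bellman and Isaacs equations]\label{ex:isaacs}
Our guiding example is
\begin{equation}\label{eq:isaacs}
\inf_a\sup_b\big\{-\operatorname{tr}(A_{ab}(x)D^2u_f)+\mu_{ab}(x)\cdot\nabla u_f+c_{ab}(x)u_f\big\}=f .
\end{equation}
Here $u_f$ is the value of a stochastic game or control problem, and $f$ is the running cost that we wish to infer.
\end{example}

A solution map for \eqref{eq:isaacs} is easy to write down. The difficulty is that smoothness of $f$ is not inherited by $u_f$. The Hessian can lose regularity where the optimal control switches, and for $d\ge5$ it can be unbounded even if $f=0$ \cite{NV}. One might therefore expect slower rates than for $-\Delta u_f=f$, and rates that depend on $F$. Our question is whether this loss of regularity has a statistical price. The answer is that it has none.

\subsection{Statistical Model and Bayesian Approach}

As in the theoretical part of \cite{TH}, we observe
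\begin{equation}\label{eq:obs}
Y_n=u_{f_0}+n^{-1/2}\Xi ,
\end{equation}
where $\Xi$ is Gaussian white noise on $L^2(\cO)$. The law of $Y_n$ is denoted by $\mathbb{P}_{f_0}$. We place the prior on $f$ itself. Let $S_j$ be a space of splines of mesh $2^{-j}$, and let $\Pi_j$ be the standard Gaussian measure on the Euclidean space $(S_j,\|\cdot\|_2)$. The posterior is
\[
\Pi_j(df\mid Y_n)\ \propto\ \exp\Big(n\langle Y_n,u_f\rangle-\frac n2\|u_f\|_2^2\Big)\,\Pi_j(df).
\]
The hyperparameter to be chosen by early stopping is the resolution $j$.

\subsection{Main Contributions and Outline}

For $p\in\{2,\infty\}$ put $n_2=n$, $n_\infty=n/\log n$ and
\begin{equation}\label{eq:rates}
\epsilon_{n,p}=n_p^{-\beta/(2\beta+4+d)},\qquad \delta_{n,p}=n_p^{-(\beta+2)/(2\beta+4+d)} .
\end{equation}
We prove the following.

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item The minimax rates in $L^p$ are $\epsilon_{n,p}$ for $f$ and $\delta_{n,p}$ for $u_f$ (Theorems~\ref{thm:upper} and \ref{thm:lower}). This holds on H\"older balls for all $\beta>0$ and, for $p=2$, on Sobolev balls with $\beta>d/2$. The lower bound holds for each equation and around each parameter, so no choice of $F$ makes the problem easier either.

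\item The early-stopped posterior contracts at the rates $\epsilon_{n,2}$ and $\delta_{n,2}$ without knowledge of $\beta$ (Theorem~\ref{thm:post}).

\item The solutions generated by a $C^\beta$ ball have metric entropy of order $\delta^{-d/(\beta+2)}$ (Corollary~\ref{cor:entropy}). This is the entropy of a $C^{\beta+2}$ ball, although the solutions need not lie in $C^2$.

\item The same holds for parabolic equations, with $d+2$ in place of $d$ (Theorem~\ref{thm:parabolic}).

\item For a one-dimensional Bellman equation with an analytic source, the linearised posterior of \cite{koers,TH} cannot contract faster than $n^{-3/16}$, for any data-driven choice of its prior variances (Proposition~\ref{prop:saturation}).
\end{enumerate}

The main tool for (C1)--(C4) is a single estimate for the difference of two solutions, Lemma~\ref{lem:feedback}. It shows that finitely many cell averages control this difference. It also shows that any perturbation of $f$ can be compensated by a spline of mesh $h$ so that its effect on the state gains a factor $h^2$. For linear equations this gain is usually obtained from the adjoint, which is not available here.

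Section~\ref{sec:background} contains the assumptions and the stopping rule, and Section~\ref{sec:main} the elliptic theory. Section~\ref{sec:parabolic} treats parabolic equations and Section~\ref{sec:examples} gives examples. We conclude in Section~\ref{sec:conclusion}. Standard facts on viscosity solutions are placed in the appendices.

\subsection{Previous Work}

Early stopping by the discrepancy principle was analysed for linear statistical inverse problems in \cite{BHR}, and turned into a method for scaling Gaussian priors in \cite{TR}. The linearisation is due to \cite{koers}, and the two were combined in \cite{TH}. Like the plug-in estimators of \cite{wang}, the linearised methods draw their rates from the smoothness of $u_f$.

For priors or penalties on $f$, the general theory is developed in \cite{NvdGW,nickl}. The adaptive results closest to ours are those of Giordano and Szab\'o \cite{GS}, who select the truncation level of a Gaussian series prior and obtain the minimax rate for the Schr\"odinger equation up to logarithms. In this theory the smoothing of the forward map enters through an estimate
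\begin{equation}\label{eq:dual}
\|u_{f_1}-u_{f_2}\|_2\lesssim\|f_1-f_2\|_{(H^\kappa)^*},
\end{equation}
which leads to the rate $n^{-(\beta+\kappa)/(2\beta+2\kappa+d)}$ for the state. Reaching \eqref{eq:rates} in this way requires $\kappa=2$. For Bellman equations \eqref{eq:dual} can fail for every $\kappa>0$, see Remark~\ref{rem:dual}. Deterministic inverse source problems for fully non-linear equations are studied in \cite{AK,LLW}. We know of no earlier minimax or posterior contraction rates for \eqref{eq:isaacs}.

Several of our tools have precedents. Feedback through local averages is the nudging device of data assimilation \cite{AOT}. Exponential localisation under constraints on local averages is a basic idea of numerical homogenisation \cite{MP,owhadi}. In those works the proofs use energy estimates, whereas we use the Krylov--Safonov inequality. Choosing the simplest fit whose residuals are small on many scales is in the spirit of \cite{DK}. The testing argument for the posterior is that of \cite{GvdV}.

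\subsection{Notation}

We write $\|\cdot\|_p$ for the norm of $L^p(\cO)$, $\|\cdot\|_E$ for the supremum norm on a set $E$, and $B_r(x)=\{y\in\bO:|y-x|_\infty\le r\}$. A \emph{cell} of level $j$ is one of the $2^{jd}$ closed dyadic subcubes of $\bO$ of side $2^{-j}$. The operator $P_j$ replaces a function by its average on each such cell. For $q\in C(\bO)$ we set
\[
\|q\|_{j,2}^2=2^{-jd}\sum_{Q\text{ of level }j}\|q\|_Q^2,\qquad \|q\|_{j,\infty}=\|q\|_\infty .
\]
Throughout, $p\in\{2,\infty\}$. Positive constants $c,C$ may change from line to line. They depend only on $d$, the structural constant $\Lambda$, the spline degree $k$ and, where these appear, on $\beta$ and $R$.

\section{Background Theory}\label{sec:background}

\subsection{Fully non-linear elliptic partial differential equations}

For $\Lambda\ge1$ define
\[
\cM(X)=\inf_{\Lambda^{-1}I\le A\le\Lambda I}\{-\operatorname{tr}(AX)\},\qquad
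\cP\varphi=\cM(D^2\varphi)-\Lambda|\nabla\varphi|-\Lambda|\varphi|,
\]
and $m(t)=\max(\Lambda t,t/\Lambda)$. A $C^2$ function $\varphi$ \emph{touches $w$ from above} at $x$ if $\varphi(x)=w(x)$ and $\varphi\ge w$ near $x$. We use the equation only through the following two properties.

\begin{assumption}\label{ass:main}
The map $f\mapsto u_f$ sends $C(\bO)$ into $C(\bO)$. For all $f_1,f_2\in C(\bO)$, the functions $w=u_{f_1}-u_{f_2}$ and $q=f_1-f_2$ satisfy:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $w=0$ on $\partial\cO$ and $\|w\|_\infty\le\Lambda\|q\|_\infty$;
\item if $\varphi$ touches $w$ from above at $x\in\cO$, then $\cP\varphi(x)\le m(q(x))$.
\end{enumerate}
\end{assumption}

We call $(w,q)$ a \emph{difference pair}. Exchanging $f_1$ and $f_2$ shows that $(-w,-q)$ is also a difference pair.

\begin{proposition}\label{prop:F}
Let $F$ be continuous, and suppose that for some $\Lambda\ge1$
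\begin{equation}\label{eq:F}
F(x,r,\xi,X;t)-F(x,r',\xi',X';t')\ge\cM(X-X')-\Lambda|\xi-\xi'|-\Lambda(r'-r)^+-m(t-t').
\end{equation}
If $F$ depends on $x$, suppose also that the usual condition \eqref{eq:CIL} holds. Then \eqref{eq:pde} has a unique viscosity solution for each $f\in C(\bO)$, and Assumption~\ref{ass:main} holds with a larger $\Lambda$.
\end{proposition}

This is standard, and the proof is recalled in Appendix~\ref{app:B}. Condition \eqref{eq:F} says that $F$ is uniformly elliptic, Lipschitz, non-decreasing in $u$, and decreasing in $f$ with slope bounded away from zero.

\subsection{Spline spaces}

Fix an integer $k\ge1$. Let $S_j$ be the space of $C^{k-1}$ tensor product splines on $\bO$ that are polynomials of coordinate degree at most $k$ on each cell of level $j$. These spaces are nested, and $D_j:=\dim S_j=(2^j+k)^d\asymp2^{jd}$. The B-splines $b_i$ spanning $S_j$ are non-negative and sum to one. For each $i$ choose a cell $Q_i$ of level $j$ in the support of $b_i$, and put
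\[
I_jw=\sum_i\Big(\frac1{|Q_i|}\int_{Q_i}w\Big)b_i\in S_j .
\]
Thus $I_jw(x)$ is a convex combination of averages of $w$ over cells inside $B_{(k+1)2^{-j}}(x)$. From the definitions and the equivalence of norms on polynomials, for $s\in S_j$,
\begin{equation}\label{eq:norms}
\|q\|_p\le\|q\|_{j,p}\le C\|q\|_{j+1,p},\qquad \|s\|_{j,p}\le C\|s\|_p,\qquad \|I_jw\|_{j,p}\le C\|P_jw\|_p\le C\|w\|_p .
\end{equation}

Let $E_{j,p}(f)=\min_{s\in S_j}\|f-s\|_{j,p}$ and, for $0<\beta<k$,
\[
\mathcal{F}^\beta_p(R)=\big\{f\in C(\bO):\|f\|_\infty\le R,\ E_{j,p}(f)\le R2^{-j\beta}\text{ for all }j\big\}.
\]
Every ball of $C^\beta(\bO)$ lies in such a class for both values of $p$. Every ball of $H^\beta(\cO)$ with $\beta>d/2$ does so for $p=2$. Indeed, with $h=2^{-j}$, a local quasi-interpolant \cite{schumaker} has uniform error on a cell $Q$ at most $Ch^\beta\|f\|_{C^\beta}$, respectively $Ch^{\beta-d/2}|f|_{H^\beta(\widetilde Q)}$, where $\widetilde Q$ is a fixed enlargement of $Q$ within $\cO$. Conversely, interpolation between $L^\infty$ and $W^{k,\infty}$ gives
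\begin{equation}\label{eq:bernstein}
\|s\|_{C^\beta}+\|s\|_{H^\beta}\le C2^{j\beta}\|s\|_\infty,\qquad s\in S_j .
\end{equation}

\subsection{Early Stopping in the Bayesian context}

Let $j_0=j_0(d,k,\Lambda)$ be the level given by Lemma~\ref{lem:feedback} below, and let $J_n$ be the largest integer with $2^{J_nd}\le n$. Fix $p$ and put $\sigma_\ell=(2^{\ell d}/n_p)^{1/2}$. We run through $j=j_0,\dots,J_n$ and stop at the first level $j_{\rm dp}$ at which some $s\in S_j$ satisfies
\begin{equation}\label{eq:dp}
\|P_\ell(Y_n-u_s)\|_p<3\sigma_\ell\qquad\text{for all }j\le\ell\le J_n .
\end{equation}
For $p=2$ this compares the squared residual in dimension $D=2^{\ell d}$ with $9D/n$. It is therefore a discrepancy criterion of the kind used in \cite{TH}, imposed on several projections at once.

We let $\widehat f$ be a spline in $S_{j_{\rm dp}}$ satisfying \eqref{eq:dp}. The condition is open, so $\widehat f$ can be chosen measurably from a countable dense set. If no level qualifies, we set $j_{\rm dp}=j_0$ and $\widehat f=0$. The rule uses neither $\beta$ nor $R$.

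\section{General Theoretical Results}\label{sec:main}

Assumption~\ref{ass:main} is in force throughout. We first prove deterministic estimates for difference pairs, and then derive the upper bounds, posterior contraction and the lower bounds.

\begin{lemma}\label{lem:step}
There are $K\ge4$, $\rho\in(0,1)$ and $r_0>0$ such that, for every difference pair, every $x\in\bO$ and every $r\le r_0$,
\begin{equation}\label{eq:step}
w(x)\le\rho\|w\|_{B_{Kr}(x)}+\min_{B_r(x)}w^++Cr^2\|q\|_{B_{Kr}(x)} .
\end{equation}
\end{lemma}

\begin{proof}
Write $M=\|w\|_{B_{Kr}(x)}$ and $N=\|q\|_{B_{Kr}(x)}$. We may assume that $M>0$.

Suppose first that $\operatorname{dist}(x,\partial\cO)\ge2r$. By (A2), Theorem~\ref{thm:harnack} applies to $M-w\ge0$ with right-hand side $\Lambda(M+N)$. It gives
\[
M-\min_{B_r(x)}w\le H\big(M-w(x)+\Lambda r^2(M+N)\big).
\]
If $\Lambda r_0^2\le1/(2H)$, this implies \eqref{eq:step} for any $\rho\ge1-1/(2H)$.

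Otherwise we may assume by symmetry that $x_1<2r$. Write $y=(y_1,y')$. On the box $E=\{y\in B_{Kr}(x):y_1\le4r\}$ consider
\[
\chi(y)=\frac{My_1}{4r}+\frac{M|y'-x'|^2}{K^2r^2}+a\,y_1(4r-y_1),\qquad a=\frac{M}{16r^2}+\Lambda^2N .
\]
At each point of $\partial E$ we have $w=0\le\chi$ or $\chi\ge M$. If $w-\chi$ had a positive maximum on $E$, then some $\varphi=\chi+\text{const}$ would touch $w$ from above at an interior point $y$. There $|\varphi(y)|\le M\le16r^2a$ and $|\nabla\varphi(y)|\le Cra$. For $K$ large and $r_0$ small we would obtain
\[
\cP\varphi(y)\ge a\Big(\frac2\Lambda-\frac{32d\Lambda}{K^2}-Cr\Big)>\frac a\Lambda\ge\Lambda N ,
\]
contrary to (A2). Hence $w(x)\le\chi(x)\le M/2+4r^2a=\frac34M+4\Lambda^2r^2N$.
\end{proof}

The next lemma says that adding a feedback term $\gamma4^\ell I_\ell w$ to the equation for $w$ makes it behave like $(-\Delta+4^\ell)w=\psi$.

\begin{lemma}[Feedback estimate]\label{lem:feedback}
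There are $\gamma>0$ and $j_0$ such that, for every difference pair and all $\ell\ge j\ge j_0$,
\begin{equation}\label{eq:feedback}
\|w\|_{j,p}\le C4^{-\ell}\,\|q+\gamma4^\ell I_\ell w\|_{j,p}.
\end{equation}
\end{lemma}

\begin{proof}
Put $h=2^{-\ell}$, $r=(k+1)h$, $\eta=(1-\rho)/4$ and $\psi=q+\gamma h^{-2}I_\ell w$. We take $j_0$ so large that $r\le r_0$. Fix $z\in\bO$ and, for a small $\mu\in(0,1)$, define
\[
\Phi(y)=\exp\Big(\mu\sqrt{1+|y-z|^2/h^2}\Big),\qquad M=\max_{\bO}\frac{|w|}\Phi,\qquad N=\max_{\bO}\frac{|\psi|}\Phi .
\]
We claim that $M\le Ch^2N$. Assume that $M>0$. After changing the sign of the pair if necessary, $w(x)=M\Phi(x)$ at some point $x$, and $x\in\cO$ by (A1). The function $\log\Phi$ is $\mu/h$-Lipschitz, so for small $\mu$ we have $\Phi\le(1+\eta)\Phi(x)$ on $B_{(K+2)r}(x)$. In particular,
\[
\|w\|_{B_{Kr}(x)}\le(1+\eta)M\Phi(x),\qquad \|q\|_{B_{Kr}(x)}\le2(N+\gamma h^{-2}M)\Phi(x).
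\]

\emph{Case 1: $\min_{B_r(x)}w\le\eta w(x)$.} Lemma~\ref{lem:step} gives
\[
M\le\big(\rho(1+\eta)+\eta\big)M+C_1(h^2N+\gamma M)\le(1-2\eta+C_1\gamma)M+C_1h^2N,
\]
where $C_1$ does not depend on $\gamma$ or $\mu$. We fix $\gamma=\eta/C_1$, and the claim follows.

\emph{Case 2: $w>\eta w(x)$ on $B_r(x)$.} Now $I_\ell w(x)\ge\eta M\Phi(x)$, so that
\[
q(x)\le(N-\gamma\eta h^{-2}M)\Phi(x).
\]
The function $M\Phi$ touches $w$ from above at $x$, and $h|\nabla\Phi|+h^2|D^2\Phi|\le C\mu\Phi$. By (A2),
\[
q(x)\ge-C_2(\mu h^{-2}+1)M\Phi(x).
\]
We decrease $\mu$ and increase $j_0$ until $C_2(\mu+h^2)\le\gamma\eta/2$. Then $M\le2h^2N/(\gamma\eta)$, which proves the claim.

Evaluating at $z$ gives
\[
|w(z)|\le Ch^2\max_{y\in\bO}e^{-\mu|y-z|/h}|\psi(y)| .
\]
Label the cells of level $j$ by their positions $i\in\mathbb{Z}^d$. Since $h\le2^{-j}$, we obtain
\[
\|w\|_{Q(i)}\le Ch^2\sum_{i'}e^{-\mu|i-i'|_\infty}\|\psi\|_{Q(i')}.
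\]
Young's inequality for sequences yields \eqref{eq:feedback}.
\end{proof}

\begin{proposition}[Stability from cell averages]\label{prop:stability}
There is an integer $L\ge1$ such that, for every difference pair and all $j\ge j_0$,
\begin{equation}\label{eq:stability}
\|q\|_{j,p}+4^j\|w\|_{j,p}\le C\big(4^j\|P_{j+L}w\|_p+E_{j,p}(q)\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $Q$ be a cell of level $j$ and let $s\in S_j$. We first show that
\begin{equation}\label{eq:inverse}
\|q\|_Q\le C\big(4^j\|w\|_Q+\|q-s\|_Q\big).
\end{equation}
Put $a=\|s\|_Q$. The bound is clear if $a\le4\|q-s\|_Q$, so suppose otherwise. The polynomial $s|_Q$ is $C2^ja$-Lipschitz. Hence $|s|\ge a/2$ on a closed Euclidean ball in the interior of $Q$, with some centre $y_0$ and radius $r=c2^{-j}$. After a change of sign, $q\le-a/4$ on this ball.

For $t>2\|w\|_Q$, the function $w(y)-t|y-y_0|^2/r^2$ is larger at $y_0$ than on the boundary of the ball. It therefore has an interior maximum, where (A2) gives $-Ct/r^2\le-a/(4\Lambda)$. Letting $t\downarrow2\|w\|_Q$ proves \eqref{eq:inverse}.

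Summing over cells, or taking the maximum, gives
\[
\|q\|_{j,p}\le C_1\big(4^j\|w\|_{j,p}+E_{j,p}(q)\big).
\]
Lemma~\ref{lem:feedback} with $\ell=j+L$, together with \eqref{eq:norms}, gives
\[
4^j\|w\|_{j,p}\le C_24^{-L}\|q\|_{j,p}+C(L)\,4^j\|P_{j+L}w\|_p ,
\]
where $C_2$ does not depend on $L$. Choose $L$ with $C_1C_24^{-L}\le1/2$ and combine the two bounds.
\end{proof}

\begin{proposition}[Compensation]\label{prop:comp}
Let $j\ge j_0$ and $f,\psi\in C(\bO)$. There is $s\in S_j$ such that, for both values of $p$,
\begin{equation}\label{eq:comp}
\|s\|_{j,p}+4^j\|u_{f+\psi+s}-u_f\|_{j,p}\le C\|\psi\|_{j,p}.
\end{equation}
In particular, for each $p$ there is $f_j\in S_j$ with
\begin{equation}\label{eq:jackson}
\|u_{f_j}-u_f\|_p\le C_A4^{-j}E_{j,p}(f).
\end{equation}
\end{proposition}

\begin{proof}
Define $\Psi\colon S_j\to S_j$ by
\[
\Psi(s)=s+\gamma4^jI_j(u_{f+\psi+s}-u_f).
\]
This map is continuous by (A1). For $s_1,s_2\in S_j$, let $(w,q)$ be the difference pair of $f+\psi+s_1$ and $f+\psi+s_2$. Then $q+\gamma4^jI_jw=\Psi(s_1)-\Psi(s_2)$, so Lemma~\ref{lem:feedback} gives
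\[
\|s_1-s_2\|_\infty\le\|\Psi(s_1)-\Psi(s_2)\|_\infty+\gamma4^j\|w\|_\infty\le C\|\Psi(s_1)-\Psi(s_2)\|_\infty .
\]
Thus $\Psi$ is injective and has closed range. The range is also open, by Brouwer's invariance of domain. Hence $\Psi$ is onto and has a zero $s$.

Now let $(w,q)$ be the difference pair of $f+\psi+s$ and $f$. Then $s=-\gamma4^jI_jw$ and $q+\gamma4^jI_jw=\psi$. So \eqref{eq:comp} follows from Lemma~\ref{lem:feedback} and \eqref{eq:norms}. For \eqref{eq:jackson}, let $s_0\in S_j$ attain $E_{j,p}(f)$, and take $\psi=s_0-f$ and $f_j=s_0+s$.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $0<\beta<k$ and $R>0$. The estimator defined by \eqref{eq:dp} satisfies
\[
\inf_{f_0\in\mathcal{F}_p^\beta(R)}\mathbb{P}_{f_0}\Big(\|\widehat f-f_0\|_p\le C\epsilon_{n,p},\ \ \|u_{\widehat f}-u_{f_0}\|_p\le C\delta_{n,p}\Big)\to1 .
\]
\end{theorem}

\begin{proof}
Let $j_*$ be the smallest $j\ge j_0$ with $C_AR2^{-j(\beta+2)}<\sigma_j$. Then
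\[
2^{j_*}\asymp n_p^{1/(2\beta+4+d)},\qquad \sigma_{j_*}\asymp\delta_{n,p},\qquad 4^{j_*}\sigma_{j_*}\asymp2^{-j_*\beta}\asymp\epsilon_{n,p},
\]
and $j_*+L\le J_n$ for large $n$. Consider the event
\[
\Omega_n=\big\{n^{-1/2}\|P_\ell\Xi\|_p\le2\sigma_\ell\text{ for all }j_*\le\ell\le J_n\big\}.
\]
For $p=2$, Gaussian concentration bounds the probability of its complement by $\sum_{\ell\ge j_*}\exp(-2^{\ell d}/2)$. For $p=\infty$, the event requires at most $2n$ standard normal variables to have modulus at most $2\sqrt{\log n}$. In both cases its probability tends to one.

On $\Omega_n$, the spline given by \eqref{eq:jackson} for $f=f_0$ and $j=j_*$ satisfies \eqref{eq:dp}. Hence $j_{\rm dp}\le j_*$ and $\widehat f\in S_{j_*}$. It follows that
\[
E_{j_*,p}(\widehat f-f_0)\le R2^{-j_*\beta},\qquad \|P_{j_*+L}(u_{\widehat f}-u_{f_0})\|_p\le5\sigma_{j_*+L}\le C\sigma_{j_*}.
\]
Proposition~\ref{prop:stability} at level $j_*$ gives both bounds.
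\end{proof}

For the posterior we need the prior mass of neighbourhoods of the true state. Using only the Lipschitz bound in (A1) would cost a logarithm. Applying Proposition~\ref{prop:comp} on every level avoids this.

\begin{lemma}[Volume of forward balls]\label{lem:volume}
Let $\operatorname{vol}_j$ be Lebesgue measure on $(S_j,\|\cdot\|_2)$. For all $j\ge j_0$, $f\in C(\bO)$ and $\delta>0$,
\[
\Big(\frac{c\,4^j\delta}{\sqrt{D_j}}\Big)^{D_j}\le\operatorname{vol}_j\big\{s\in S_j:\|u_{f+s}-u_f\|_2\le\delta\big\}\le\Big(\frac{C4^j\delta}{\sqrt{D_j}}\Big)^{D_j}.
\]
\end{lemma}

\begin{proof}
The set is closed. By \eqref{eq:stability} it lies in a ball of radius $C4^j\delta$, which gives the upper bound.

Let $V_j(\delta)$ be the infimum of its volume over all $f$. Suppose that $j>j_0$, and let $\psi\in S_j$ be orthogonal to $S_{j-1}$ with $\|\psi\|_2\le c4^j\delta$. By \eqref{eq:norms} and Proposition~\ref{prop:comp} at level $j-1$, there is $s_\psi\in S_{j-1}$ such that $f'=f+\psi+s_\psi$ satisfies $\|u_{f'}-u_f\|_2\le\delta/2$. The set in the lemma therefore contains
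\[
\psi+s_\psi+\{t\in S_{j-1}:\|u_{f'+t}-u_{f'}\|_2\le\delta/2\}.
\]
The permitted $\psi$ include a cube of side $c4^j\delta/\sqrt{D_j}$. By Fubini's theorem,
\[
V_j(\delta)\ge\big(c4^j\delta/\sqrt{D_j}\big)^{D_j-D_{j-1}}\,V_{j-1}(\delta/2).
\]
By (A1) this also holds for $j=j_0$, with the conventions $D_{j_0-1}=0$ and $V_{j_0-1}=1$. Iterating, we get
\[
V_j(\delta)\ge\prod_{i=j_0}^j\Big(\frac{c\,8^{i-j}4^j\delta}{\sqrt{D_j}}\Big)^{D_i-D_{i-1}} .
\]
The lower bound follows because $\sum_{i\le j}(j-i)D_i\le CD_j$.
\end{proof}

\begin{theorem}[Posterior contraction]\label{thm:post}
Let $j_{\rm dp}$ be defined by \eqref{eq:dp} with $p=2$. For all $0<\beta<k$ and $R>0$,
\[
\sup_{f_0\in\mathcal{F}_2^\beta(R)}\mathbb{E}_{f_0}\Pi_{j_{\rm dp}}\Big(\|f-f_0\|_2>C\epsilon_{n,2}\ \text{ or }\ \|u_f-u_{f_0}\|_2>C\delta_{n,2}\ \Big|\ Y_n\Big)\to0 .
\]
\end{theorem}

\begin{proof}
Keep $j_*$ and $\Omega_n$ from the proof of Theorem~\ref{thm:upper}. Write $u_0=u_{f_0}$, $\sigma=\sigma_{j_*}$ and $D=n\sigma^2=2^{j_*d}$. By \eqref{eq:stability},
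\begin{equation}\label{eq:pullback}
\|s-f_0\|_2\le C\epsilon_{n,2}\big(1+\|u_s-u_0\|_2/\sigma\big),\qquad s\in S_{j_*}.
\end{equation}
It therefore suffices to treat the state. On $\Omega_n$, the level $j_{\rm dp}$ belongs to the deterministic set
\[
\mathcal{J}=\{j_0\le j\le j_*:\ \|u_{s_j}-u_0\|_2\le C\sigma\text{ for some }s_j\in S_j\}.
\]
Fix $j\in\mathcal{J}$ and such an $s_j$. For integers $i\ge2$ put
\[
\mathcal{N}=\{s\in S_j:\|u_s-u_{s_j}\|_2\le\sigma\},\qquad \mathcal{A}_i=\{s\in S_j:i\sigma<\|u_s-u_0\|_2\le(i+1)\sigma\}.
\]

\emph{Prior mass.} By \eqref{eq:pullback}, $\|s\|_2\le C$ on $\mathcal{N}$. So on $\mathcal{N}$ the prior density is at least a constant times its maximum. As $D_j\le CD$, Lemma~\ref{lem:volume} with $f=s_j$ gives
\[
\Pi_j(\mathcal{A}_i)/\Pi_j(\mathcal{N})\le(Ci)^{CD}.
\]

\emph{Tests.} For $s,s'\in S_j$, \eqref{eq:stability} gives $\|u_s-u_{s'}\|_2\le C\|P_{j+L}(u_s-u_{s'})\|_2$. For $s\in\mathcal{A}_i$, the vectors $P_{j+L}(u_s-u_0)$ lie in a Euclidean ball of radius $(i+1)\sigma$ and dimension at most $CD$. We can thus split $\mathcal{A}_i$ into at most $(Ci)^{CD}$ Borel pieces, on each of which $\|u_s-u_{s'}\|_2\le\sigma$.

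Pick $s'$ in a piece and let $\omega=(u_{s'}-u_0)/\|u_{s'}-u_0\|_2$. Then $\langle u_s-u_0,\omega\rangle\ge i\sigma/2$ on that piece. The test of $f_0$ against the piece that rejects when $\langle Y_n-u_0,\omega\rangle>i\sigma/4$ has both error probabilities at most $e^{-i^2D/32}$.

\emph{Evidence.} The likelihood ratio is $Z_s=\exp(\sqrt n\langle\Xi,u_s-u_0\rangle-\frac n2\|u_s-u_0\|_2^2)$. Jensen's inequality on $\mathcal{N}$ and a Gaussian tail bound show that $\int Z_s\,\Pi_j(ds)\ge e^{-CD}\Pi_j(\mathcal{N})$ outside an event of probability $e^{-D}$.

Bound the posterior mass of a piece by one if its test rejects. Otherwise use Bayes' formula, together with $\mathbb{E}_{f_0}[Z_s1_{\rm accept}]=\mathbb{P}_s({\rm accept})$. This gives
\[
\mathbb{E}_{f_0}\Pi_j\big(\|u_s-u_0\|_2>M\sigma\mid Y_n\big)\le e^{-D}+\sum_{i\ge M}(1+e^{CD})(Ci)^{CD}e^{-i^2D/32}\le2e^{-D}
\]
for a large fixed integer $M$. The sum of these bounds over $j\in\mathcal{J}$ is at most $2(j_*+1)e^{-D}$, which tends to zero.
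\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0<\beta<k$, $R>0$ and $f_*\in C(\bO)$, and put
\[
\mathcal{U}=\{f:\|f-f_*\|_{C^\beta}+\|f-f_*\|_{H^\beta}\le R\}.
\]
For all large $n$ and all estimators $\widetilde f$ and $\widetilde u$,
\[
\sup_{f\in\mathcal{U}}\mathbb{P}_f\big(\|\widetilde f-f\|_p\ge c\epsilon_{n,p}\big)\ge\frac12,\qquad
\sup_{f\in\mathcal{U}}\mathbb{P}_f\big(\|\widetilde u-u_f\|_p\ge c\delta_{n,p}\big)\ge\frac12 .
\]
\end{theorem}

\begin{proof}
Choose $h=2^{-j}\asymp n_p^{-1/(2\beta+4+d)}$, and let $a=a_0h^\beta$ with $a_0$ small. Fix $\nu$ with $2^\nu>k+1$. In each cell $Q$ of level $j$, place in the same relative position a B-spline $\psi_Q$ of level $j+\nu$ whose whole support lies in $Q$. It is non-zero and vanishes on an open part of $Q$, so it is not a polynomial on $Q$. By scaling,
\begin{equation}\label{eq:sep}
\inf_{s\in S_j}\|\psi_Q-s\|_{L^p(Q)}\ge ch^{d/p}.
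\end{equation}
For a vector $\theta=(\theta_Q)$ of zeros and ones put $\psi_\theta=a\sum_Q\theta_Q\psi_Q$. Let $s_\theta\in S_j$ be given by Proposition~\ref{prop:comp} for $f_*$ and $\psi_\theta$, and set $f_\theta=f_*+\psi_\theta+s_\theta$. Then $f_\theta-f_*\in S_{j+\nu}$ has supremum norm at most $Ca$. So $f_\theta\in\mathcal{U}$ for small $a_0$, by \eqref{eq:bernstein}. Moreover,
\begin{equation}\label{eq:KL}
\operatorname{KL}(\mathbb{P}_{f_\theta},\mathbb{P}_{f_*})=\frac n2\|u_{f_\theta}-u_{f_*}\|_2^2\le Cna^2h^{4+d}\sum_Q\theta_Q .
\end{equation}

For $p=2$, the Varshamov--Gilbert bound provides at least $2^{h^{-d}/8}$ vectors $\theta$ at mutual Hamming distance at least $h^{-d}/8$. For these, \eqref{eq:KL} is at most $Ca_0^2h^{-d}$. For $p=\infty$ we take the $h^{-d}$ unit vectors, for which \eqref{eq:KL} is at most $Ca_0^2\log n$. In both cases, for small $a_0$, the divergences are at most a quarter of the logarithm of the number of hypotheses.

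By \eqref{eq:sep}, distinct hypotheses satisfy $\|f_\theta-f_{\theta'}\|_p\ge ca$. Their difference lies in $S_{j+\nu}$, so \eqref{eq:stability} at level $j+\nu$ gives $\|u_{f_\theta}-u_{f_{\theta'}}\|_p\ge cah^2$. Fano's inequality \cite[Chapter 2]{tsybakov} yields both claims.
\end{proof}

As $k$ is arbitrary, Theorems~\ref{thm:upper} and \ref{thm:lower} determine the minimax rates for all $\beta$ in (C1).

\begin{corollary}[Metric entropy]\label{cor:entropy}
Let $0<\beta<k$. The number $N_p(\delta)$ of $L^p$ balls of radius $\delta$ needed to cover $\{u_f:\|f\|_{C^\beta}\le R\}$ satisfies $\log N_p(\delta)\asymp\delta^{-d/(\beta+2)}$ as $\delta\to0$.
\end{corollary}

\begin{proof}
With $f_*=0$ and any small dyadic $h$, the last proof gives $2^{h^{-d}/8}$ solutions that are $ch^{\beta+2}$-separated in $L^2$. This proves the lower bound.

By \eqref{eq:stability}, any two solutions in the set satisfy
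\[
\|u-u'\|_\infty\le C_1\big(\|P_{j+L}(u-u')\|_\infty+2^{-j(\beta+2)}\big).
\]
Put $r_j=2C_12^{-j(\beta+2)}$. Sort each cell average of level $j+L$ into intervals of length $2^{-j(\beta+2)}$. This splits a subset of uniform diameter $r_{j-1}$ into at most $\exp(C2^{jd})$ subsets of diameter at most $r_j$. The whole set is bounded by (A1), so in the same way it splits into boundedly many subsets of diameter $r_{j_0}$. Hence $\log N_\infty(r_j)\le C\sum_{i\le j}2^{id}\le C2^{jd}$.
\end{proof}

\section{Extension to parabolic fully non-linear PDEs}\label{sec:parabolic}

Let $\cO_T=(0,1]\times\cO$. We now observe on $\cO_T$ the solution of
\[
\partial_tu_f+F\big(x,u_f,\nabla u_f,D^2u_f;f(t,x)\big)=0,
\]
with known continuous initial and lateral data. In Assumption~\ref{ass:main} we require $w$ to vanish on the parabolic boundary. We also replace $\cP$ by $\partial_t+\cP$ and let test functions touch on backward neighbourhoods of points of $\cO_T$. Proposition~\ref{prop:F} remains valid, see Appendix~\ref{app:B}.

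A cell of level $j$ now has length $4^{-j}$ in time and side $2^{-j}$ in space. We define $S_j$, $P_j$, $\|\cdot\|_{j,p}$ and $\mathcal{F}_p^\beta(R)$ with these cells, and replace $d$ by $d+2$ in $\sigma_\ell$, in $J_n$ and in the volume of a cell. Parabolic H\"older balls lie in the resulting classes, and \eqref{eq:bernstein} holds for the norm of $C^{\beta/2,\beta}$.

\begin{theorem}\label{thm:parabolic}
In the parabolic setting, Theorems~\ref{thm:upper}, \ref{thm:post} and \ref{thm:lower} and Corollary~\ref{cor:entropy} hold with $d+2$ in place of $d$, and with the balls in the last two statements taken in $C^{\beta/2,\beta}$. In particular, the minimax $L^2$ rate for $f$ is $n^{-\beta/(2\beta+6+d)}$.
\end{theorem}

\begin{proof}
Condition (A2) was used only in Lemmas~\ref{lem:step} and \ref{lem:feedback} and in \eqref{eq:inverse}. We adapt these three arguments. Let $B_r(t,x)$ consist of the points $(t',y)$ of the closed cylinder with $|t'-t|\le r^2$ and $|y-x|_\infty\le r$. For $t\ge9r^2$ put $B_r^-(t,x)=[t-4r^2,t-r^2]\times B_r(x)$.

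\emph{Lemma~\ref{lem:step}} holds with the minimum taken over $B_r^-(t,x)$, and with this term omitted when $t<9r^2$. If $t\ge9r^2$ and $\operatorname{dist}(x,\partial\cO)\ge2r$, we use the parabolic part of Theorem~\ref{thm:harnack}. If $x_1<2r$, we restrict to $t'\le t$ and add $M(t-t')/(K^2r^2)$ to $\chi$. Then $\chi\ge w$ on the parabolic boundary of the box, and the additional error $16a/K^2$ is absorbed for large $K$. If $t<9r^2$, we use the barrier
\[
\chi(t',y)=\frac{M|y-x|^2}{K^2r^2}+at',\qquad a=\frac M{16r^2}+2\Lambda N,
\]
on $B_{Kr}(t,x)\cap\{t'\le t\}$. It dominates $w$ on the parabolic boundary. At a touching point we would have
\[
(\partial_t+\cP)\varphi\ge a(1-32d\Lambda K^{-2}-Cr)>\Lambda N,
\]
which is impossible. Hence $w(t,x)\le9r^2a=\frac9{16}M+18\Lambda r^2N$.

\emph{Lemma~\ref{lem:feedback}} requires a delayed feedback. In the definition of $I_\ell$, shift each cell $Q_i$ backwards in time by $2r^2$, where $r=(k+1)2^{-\ell}$. Use the coefficient zero if the shifted cell is outside the cylinder. Then \eqref{eq:norms} is unchanged, and $|I_\ell w(t,x)|\le\|w\|_{B_{2r}(t,x)}$. For $t\ge9r^2$ we also have $I_\ell w(t,x)\ge\min_{B_r^-(t,x)}w$. Around a point $(t_0,z)$ use the weight
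\[
\Phi(t',y)=\exp\Big(\mu\sqrt{1+|y-z|^2/h^2+|t'-t_0|^2/h^4}\Big),
\]
which satisfies $|\partial_t\Phi|\le\mu h^{-2}\Phi$. Case 1 now covers maximum points with $t<9r^2$ or $\min_{B_r^-(t,x)}w\le\eta w(t,x)$. Case 2 covers all others. Both computations are as before.

\emph{Estimate \eqref{eq:inverse}} follows on replacing $|y-y_0|^2/r^2$ by $|y-y_0|^2/r^2+|t'-t_0|^2/r^4$, and the ball by the ellipsoid on which this function is at most one.

The remaining proofs use only these statements, (A1), the properties of the spline spaces, and the number and volume of the cells.
\end{proof}

\section{Examples: Theoretical Results}\label{sec:examples}

\subsection{Bellman and Isaacs Equations}

Suppose that the coefficients of \eqref{eq:isaacs} are uniformly bounded and uniformly Lipschitz, with $A_{ab}\ge\Lambda^{-1}I$ and $c_{ab}\ge0$. Then \eqref{eq:F} holds, and so does \eqref{eq:CIL}, by \cite[Example 3.6]{CIL}. All results above therefore apply. The simplest non-linear instance is
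\begin{equation}\label{eq:bellman}
\max(-u_f'',-2u_f'')=f\ \text{ on }(0,1),\qquad u_f(0)=u_f(1)=0 .
\end{equation}
With $v=-u_f''$, its solution map $e(v)=\max(v,2v)$ is globally bi-Lipschitz. Nevertheless, the linearised method is not optimal.

\begin{proposition}\label{prop:saturation}
Consider \eqref{eq:bellman} with $f_0(x)=\sin(2\pi x)$. Give the coefficients of $v$ in the eigenbasis $\sqrt2\sin(i\pi x)$ independent priors $N(0,\lambda_i)$. Let $\widetilde\Pi(\cdot\mid Y_n)$ be the Gaussian posterior, evaluated at any summable sequence $\lambda_i\ge0$, which may depend on the data. Then, with probability tending to one,
\[
\widetilde\Pi\big(\|e(v)-f_0\|_2\ge cn^{-3/16}\mid Y_n\big)\ge1/12 .
\]
\end{proposition}

\begin{proof}
We have $v_0=\frac34f_0-\frac14|f_0|$. Direct integration gives $|v_{0,i}|=\sqrt2/(\pi|i^2-4|)$ for odd $i$. The data are equivalent to $y_i=v_{0,i}+\tau_i\xi_i$, where $\tau_i=(i\pi)^2n^{-1/2}$ and the $\xi_i$ are independent standard normal. The posterior of $v_i$ is $N(a_iy_i,a_i\tau_i^2)$ with $a_i=\lambda_i/(\lambda_i+\tau_i^2)$. Its second moment about $v_{0,i}$ is
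\[
(a_iy_i-v_{0,i})^2+a_i\tau_i^2\ge v_{0,i}^2+a_i\big(\tau_i^2-2|v_{0,i}y_i|\big).
\]
This is at least $v_{0,i}^2$ whenever $|v_{0,i}|\le\tau_i/4$ and $|\xi_i|\le1$.

The first condition holds for odd $i\ge N:=\lceil Cn^{1/8}\rceil$. With probability tending to one, the second holds for at least half of the odd $i\in[N,2N]$. On this event $X=\|v-v_0\|_2^2$ has posterior mean $\mathbb{E}X\ge cN^{-3}$. Since $v$ is Gaussian, $\mathbb{E}X^2\le3(\mathbb{E}X)^2$. By the Paley--Zygmund inequality, $X\ge\mathbb{E}X/2$ with posterior probability at least $1/12$. Finally, $|e(v)-e(v_0)|\ge|v-v_0|$ pointwise.
\end{proof}

For the same data, the posterior of Theorem~\ref{thm:post} contracts at rate $n^{-\beta/(2\beta+5)}$ for every $\beta<k$. This is faster as soon as $\beta>3/2$, and the exponent approaches $1/2$ as $k$ grows.

\begin{remark}\label{rem:dual}
Take $f=a\sin(2\pi Nx)$ with $a>0$ in \eqref{eq:bellman}. As $N\to\infty$, $v/a$ converges weakly to $-1/(2\pi)$, so $u_f/a\to-x(1-x)/(4\pi)$ in $L^2$. On the other hand, $f/a\to0$ in $(H^\kappa)^*$ for each $\kappa>0$. The amplitude $a$ can be arbitrarily small. Hence \eqref{eq:dual} fails for each $\kappa>0$ on every H\"older or Sobolev ball around zero. The non-linearity turns oscillations of $f$ into a mean effect on the state, and this is the effect that the spline in Proposition~\ref{prop:comp} cancels.
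\end{remark}

\subsection{Schr\"odinger Equation}

The guiding example of \cite{TH} is also covered. Let $-\Delta u+fu=0$ with $g>0$ and $0\le f_0\le R$. By the maximum principle, $e^{-\sqrt R}\min g\le u_{f_0}\le\max g$. Let $\bar u$ and $\bar f$ denote truncation to this interval and to $[0,R]$, respectively. The equation
\[
-\Delta u+\bar u\bar f+(f-\bar f)=0
\]
has the same solution whenever $0\le f\le R$, and it satisfies \eqref{eq:F} with parameter $-f$. Theorems~\ref{thm:upper} and \ref{thm:post} thus apply when the residuals and the likelihood are computed from the truncated equation. No compatibility of $f_0$ with the boundary data is needed.

\section{Conclusion}\label{sec:conclusion}

We have shown that, under \eqref{eq:F} and \eqref{eq:CIL}, the statistical rates for a second order equation depend only on the dimension and on the smoothness of the parameter. They are unaffected by the form of the non-linearity and by the regularity of the solutions. Early stopping attains them adaptively with a Gaussian prior on $f$. A diagonal Gaussian prior on $\mathbb{L}u_f$ can lose a power of $n$, even when the solution map is bi-Lipschitz.

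Three matters are not settled here. We have worked on a cube, so that the cells tile the domain. We make no claim about the coverage of credible sets. Finally, \eqref{eq:dp} is in general a non-convex problem and our posterior is not Gaussian, so the computational advantage of \cite{TH} is lost. Whether the rates \eqref{eq:rates} can be attained in polynomial time remains open.

\appendix
\section{Appendix A}\label{app:A}

We use the Harnack inequality of Krylov and Safonov \cite{KS}. For viscosity solutions see \cite[Chapter 4]{CC}, and \cite{trudinger,lwang,KST} for first order terms and for the parabolic case.

\begin{theorem}\label{thm:harnack}
There is $H=H(d,\Lambda)\ge1$ such that the following hold for $r\le1$, $N\ge0$ and $\operatorname{dist}(x,\partial\cO)\ge2r$.
\begin{enumerate}[label=(\roman*)]
\item Let $z\ge0$ be continuous on $B_{2r}(x)$. Suppose that $\cM(D^2\varphi)-\Lambda|\nabla\varphi|\le N$ at every interior point at which $\varphi$ touches $z$ or $-z$ from above. Then $\max_{B_r(x)}z\le H(z(x)+r^2N)$.
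\item Let $z\ge0$ be continuous on $[t-9r^2,t]\times B_{2r}(x)$, and suppose the same with $\partial_t\varphi$ added on the left. Then $\max_{B_r^-(t,x)}z\le H(z(t,x)+r^2N)$.
\end{enumerate}
\end{theorem}

\section{Appendix B}\label{app:B}

The condition on the $x$-dependence of $F$ is (3.14) of \cite{CIL}. It requires, locally uniformly in $(r,t)$, a modulus $\omega$ such that
\begin{equation}\label{eq:CIL}
F(y,r,\alpha(x-y),Y;t)-F(x,r,\alpha(x-y),X;t)\le\omega\big(\alpha|x-y|^2+|x-y|\big)
\end{equation}
whenever $\alpha>0$ and
\[
-3\alpha\begin{pmatrix}I&0\\0&I\end{pmatrix}\le\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le3\alpha\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
\]
Such matrices satisfy $X\le Y$, so the condition is automatic when $F$ does not depend on $x$.

\begin{proof}[Proof of Proposition~\ref{prop:F}]
Let $u_1$ be a subsolution with parameter $f_1$, and let $u_2$ be a supersolution with parameter $f_2$. Suppose that $\varphi$ touches $u_1-u_2$ from above at $x_0\in\cO$. Adding $|x-x_0|^4$ makes the contact strict. Maximise
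\[
u_1(x)-\varphi(x)-u_2(y)-\tfrac\alpha2|x-y|^2
\]
near $(x_0,x_0)$ and let $\alpha\to\infty$. By \cite[Lemma 3.1 and Theorem 3.2]{CIL}, the maximisers tend to $(x_0,x_0)$, the values of $u_1$ and $u_2$ converge, and $\alpha|x-y|^2\to0$. Moreover, there are $X,Y$ as above such that, with $\xi=\alpha(x-y)$,
\[
F\big(x,u_1(x),\xi+\nabla\varphi(x),X+D^2\varphi(x);f_1(x)\big)\le0\le F\big(y,u_2(y),\xi,Y;f_2(y)\big).
\]
Applying \eqref{eq:CIL} and then \eqref{eq:F}, we obtain in the limit
\[
\cM(D^2\varphi)-\Lambda|\nabla\varphi|-\Lambda\varphi^-\le m(f_1-f_2)\quad\text{at }x_0 .
\]
This implies (A2).

Suppose in addition that $u_1\le u_2$ on $\partial\cO$. For $a>\|f_1-f_2\|_\infty$ and $\nu=2\Lambda^2$, the function $\chi=a(e^\nu-e^{\nu x_1})\ge0$ satisfies $\cM(D^2\chi)-\Lambda|\nabla\chi|\ge2\Lambda^3a$. By the last display, $u_1-u_2-\chi$ cannot have a positive maximum. This gives the comparison principle, and (A1) with constant $e^\nu$. Existence follows from Perron's method \cite[Theorem 4.1]{CIL} with the usual exterior sphere barriers. Enlarging $\Lambda$ preserves (A2).

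In the parabolic case one uses \cite[Theorem 8.3]{CIL} in place of Theorem 3.2, with the same $\chi$. Contact on a backward neighbourhood of a time $t$ is reduced to interior contact by making it strict, adding $\varepsilon/(t-t')$ to the test function, and letting $\varepsilon\to0$.
\end{proof}

\end{document}
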